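# THE EFFECTIVE NUMBER OF NEIGHBORS IN NON NEGATIVE KERNEL INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non Negative Kernel regression (NNK) reweights the $k$ nearest neighbors of a query by a projection in kernel space. The known risk bound for this interpolator does not tell when its error vanishes, or how fast. We determine its sensitivity to label noise up to constant factors, for every sample size $N$, every $k$, and a class of kernels that includes the cosine, Gaussian, Laplace and Matérn kernels. For data with a density on a compact manifold, the noise term has exact order $1/k_*$, where $k_*$ is given by a one dimensional integral of the kernel. It follows that NNK with a fixed kernel is consistent if and only if $k\to\infty$ and one minus the kernel is slowly varying at zero distance. A fixed continuous kernel attains excess risk $1/\log N$, and no fixed kernel in the class attains $(\log N)^{-1-\epsilon}$. With a kernel that depends on $N$, NNK attains the minimax rate for smoothness up to two.

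***Index Terms***— Polytope interpolation, local methods, excess risk, consistency, minimax rate.

## 1. INTRODUCTION

Local rules can fit noisy labels exactly and still predict well. The nearest neighbor rule is asymptotically within a factor two of the Bayes risk [1], and simplicial interpolation in dimension $d$ lowers the excess to $2/(d+2)$ times the Bayes risk [2]. Singular weights give consistency [3] and optimal rates [2, 4, 5], with a behavior that depends on the strength of the singularity [6]. Methods whose weights solve a problem in kernel space are harder to analyze. Minimum norm kernel interpolation is inconsistent in fixed dimension for several standard kernels [7, 8], but becomes consistent along kernel sequences made of a smooth part and a narrow spike [9].

Non Negative Kernel regression (NNK), introduced by Shekkizhar and Ortega [10], is a local average whose weights solve such a problem. The only excess risk bound for it that we know is Theorem 1 of [11] (see also [12]), which adapts the analysis of [2]. That bound adds the probability of falling outside the convex hull of the data, terms in the largest polytope diameter, and the Bayes risk multiplied by $2/(\mathbb E[\hat k]+1)$, where $\hat k$ counts the nonzero weights. The asymptotic conclusion drawn there is the nearest neighbor guarantee of twice the Bayes risk.

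In this paper, we replace $\mathbb E[\hat k]$ by an explicit number $k_*$ and prove matching upper and lower bounds on the noise term. We also remove the hull term and bound the bias explicitly. The constants are uniform over kernels, so one theorem yields a criterion for consistency, the limit on the rate of a fixed kernel, and minimax optimality. Two ideas in the proof have precedents. Splitting a kernel into smooth and spiky parts follows [9], although here it is a tool of analysis applied to every kernel. Our comparison weights are averages of barycentric coordinates like those of [2].

## 2. PRELIMINARIES AND BACKGROUND

### 2.1. Notation

The pairs $(X,Y),(X_1,Y_1),\dots,(X_N,Y_N)$ are independent and identically distributed, with $N\ge2$. The law of $X$ is $\mu$, and $\eta(x)=\mathbb E[Y|X=x]$. As with the cosine kernel of [11], features are normalized to lie on the unit sphere of $\mathbb R^p$. We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\mathbb I$ for an indicator. The symbols $\lesssim$ and $\asymp$ hide positive constants, which are also written $c,C$. A positive function $\gamma$ is *slowly varying* at zero if $\gamma(tq)/\gamma(q)\to1$ as $q\downarrow0$, for every $t>0$.

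### 2.2. NNK interpolation

Let $K$ be a kernel with feature map $\phi$, and let $S$ index the $k\le N$ nearest neighbors of $x$. NNK computes

$$\theta\in\arg\min_{\theta\ge0}J(\theta),\qquad J(\theta)=\Big\|\phi(x)-\sum_{i\in S}\theta_i\phi(X_i)\Big\|^2, \tag{1}$$

and predicts $\hat\eta(x)=\sum_iw_iY_i$, where $w_i=\theta_i/\sum_j\theta_j$ and $\theta_i=0$ outside $S$. Any measurable choice of minimizer that ignores the labels is allowed.

The range normalized cosine kernel of [11] equals $1-q(x,y)$, where $q(x,y)=|x-y|^2/4$. We study all mixtures of its powers:

$$K(x,y)=f\big(1-q(x,y)\big),\qquad f(t)=\sum_{n\ge0}a_nt^n,\quad a_n\ge0,\quad\sum_na_n=1,\quad a_0<1. \tag{2}$$

Poisson coefficients give the Gaussian kernel of any bandwidth. The class therefore contains every nonconstant normalized scale mixture of Gaussians [13], including the Laplace, Matérn and rational quadratic kernels. For each kernel (2), NNK interpolates distinct training points, by Lemma 3(b) below.

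## 3. THEORETICAL ANALYSIS OF THE NNK RISK

### 3.1. A two sided bound on the NNK estimator

The kernel enters through the increasing function

$$\Gamma(q)=1-2f(1-q)+f\big((1-q)^2\big)=\sum_na_n\big(1-(1-q)^n\big)^2 .$$

In intrinsic dimension $d$, the value of $q$ at the $j$-th neighbor is typically of order $\tau_j=(j/N)^{2/d}$. Allowing real indices, we define

$$B(m)=\int_0^m\Big(1-\frac{\Gamma(\tau_j)}{\Gamma(\tau_m)}\Big)^2dj,\qquad k_*=\max\{m\in[1,k]:\ mB(m)\le1\}. \tag{3}$$

The function $B$ is continuous and increasing, and $B(1)\le1$, so $k_*$ is well defined. We call it the *effective number of neighbors*, and we write $\Gamma_*=\Gamma(\tau_{k_*})$.

**Theorem 1.** *For all $N$, all $1\le k\le N$ and all $x\in\mathcal M$, the NNK weights satisfy*

$$\frac{c}{k_*}\le\mathbb E\sum_iw_i^2\le\frac{C}{k_*}, \tag{4}$$

*and, with $\bar\alpha=\min(\alpha,1)$,*

$$\frac{c\,\sigma_0^2}{k_*}\le\mathbb E\big[(\hat\eta(x)-\eta(x))^2\big]\le\frac{C\sigma^2}{k_*}+CA^2\left[\Big(\frac{\Gamma_*}{a_1k_*}\Big)^{\alpha/2}+e^{-ck}N^{-2\bar\alpha/d}\right], \tag{5}$$

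*provided that the following hold.*

1. *$\mu$ has a density, bounded above and away from zero, on a smooth compact $d$-dimensional submanifold $\mathcal M$ of the sphere, without boundary.*
2. *$K$ has the form (2), with $f(1/2)\ge\kappa>0$.*
3. *For some $\alpha\in(0,2]$ and vectors $|v_x|\le A$, we have $|\eta(y)-\eta(x)-\langle v_x,y-x\rangle|\le A|y-x|^\alpha$ for all $x,y\in\mathcal M$.*
4. *$0\le\sigma_0^2\le\operatorname{var}(Y|X)\le\sigma^2$.*

*The constants $c,C$ depend only on $\mu$ and $\kappa$. The bracket in (5), read as infinite if $a_1=0$, can always be replaced by $(k/N)^{2\bar\alpha/d}$.*

**Remark 1.** Integrating over $x$ gives the same bounds for the excess risk $\mathcal E_N=\mathbb E[(\hat\eta(X)-\eta(X))^2]$. The kernel may depend on $N$. Every fixed kernel (2) satisfies Assumption 2 for some $\kappa$, and its range normalized version $(1+K)/2$ satisfies it with $\kappa=1/2$ at every bandwidth.

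**Remark 2.** The bound of [11] is stated without Assumptions 1 and 2, but it is trivial in our setting. The map $\phi$ is injective and has unit norm, so $\phi(X)$ lies almost surely outside the convex hull of the $\phi(X_i)$. The hull term then equals one.

The other terms of that bound do not control the risk by themselves. Fix $k=N$, let the labels be fair coin flips, and take $K=(1+|x-y|^2/h^2)^{-b}$. As $h\to0$, the Gram matrix tends to the identity. Hence the solution of (1) eventually has $\hat k=N$, and its limiting weights are proportional to $|x-X_i|^{-2b}$. For large $b$ the excess risk is therefore close to $1/4$, while those terms tend to $1/(2N+2)$. The step of [11] that fails is the assertion that the weights are Dirichlet distributed.

### 3.2. Consistency and rates

We first consider **regression** with a kernel that does not change with $N$. In the next two corollaries $\sigma_0>0$, the sequence $k=k_N$ is arbitrary, and constants may depend on the kernel and the data distribution.

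**Corollary 1.1.** *For a fixed kernel under the assumptions of Theorem 1, $\mathcal E_N\to0$ if and only if $k_N\to\infty$ and $1-f(1-q)$ is slowly varying at $q=0$.*

**Corollary 1.2.** *Every fixed kernel (2) has $\sum_j\mathcal E_{2^j}=\infty$. In particular, $\mathcal E_N=O((\log N)^{-1-\epsilon})$ is impossible for $\epsilon>0$. If $a_0=0$ and $a_n\propto1/(n\log^2(n+1))$ for $n\ge1$, then $\mathcal E_N\asymp1/\log N$ whenever $\alpha\ge1$ and $k_N\ge\log N$.*

**Remark 3.** NNK is thus inconsistent with the cosine, Gaussian, Laplace and Matérn kernels at any fixed bandwidth, however $k$ is chosen. On the other hand, the last kernel of Corollary 1.2 with $k=N$ is consistent in every dimension. That kernel is bounded and continuous, and the method has no parameter to tune.

Polynomial rates become possible when the kernel depends on $N$.

**Corollary 1.3.** *Let $f(t)=(t+\lambda t^n)/(1+\lambda)$, with $\lambda=N^{-(4-2\alpha)/(2\alpha+d)}$ and an integer $n\ge N^{4/d}$. Under Assumptions 1, 3 and 4, for every $k\ge N^{2\alpha/(2\alpha+d)}$,*

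$$\sup_{x\in\mathcal M}\mathbb E\big[(\hat\eta(x)-\eta(x))^2\big]\le C(A^2+\sigma^2)\,N^{-2\alpha/(2\alpha+d)}. \tag{6}$$

**Remark 4.** This is the classical minimax rate in dimension $d$ [14]. It holds even for $k=N$, so the projection selects the neighborhood size by itself. For $\alpha>1$, the singular weight average of [4] is shown to reach this rate when the density has smoothness $\alpha-1$, and the local polynomials of [5] use signed weights. Here the weights are nonnegative and the density need not be continuous.

In **binary classification**, $Y\in\{0,1\}$ and the plug-in rule is $\mathbb I(\hat\eta>1/2)$.

**Corollary 1.4.** *Fix a kernel and $\mu$ as in Theorem 1. The plug-in rule is Bayes consistent for every $\eta$ satisfying Assumption 3 if and only if the two conditions of Corollary 1.1 hold. In the setting of Corollary 1.3, its excess error is $O(N^{-\alpha/(2\alpha+d)})$.*

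## 4. KERNELS FOR NEIGHBORHOOD METHODS

Table 1 evaluates (3) for several kernels. The second row shows that a range normalized kernel of width $n^{-1/2}$ starts to average the noise only when its width falls below the sample spacing $N^{-1/d}$.

| Kernel | Order of $k_*$ |
|---|---|
| Cosine, or Gaussian or Laplace with fixed bandwidth | $1$ |
| $f(t)=(1+t^n)/2$ | $\min\{k,\max(1,n^{d/2}/N)\}$ |
| Logarithmic kernel of Corollary 1.2 | $\min\{k,\log N\}$ |
| Two term kernel of Corollary 1.3 | $\min\{k,N^{2\alpha/(2\alpha+d)}\}$ |

Table 1: Effective number of neighbors. The entries are derived in Sections 6.4, 6.5 and 6.7.

Smooth kernels remain accurate on clean labels. For the cosine and Gaussian kernels $\Gamma_*\asymp N^{-4/d}$, so (5) gives $\mathcal E_N\lesssim A^2N^{-2\alpha/d}$ when $\sigma=0$ and $k\ge C\log N$.

## 5. CONCLUSION

We determined the noise term of NNK interpolation up to constants. This characterizes the consistent fixed kernels in the class (2) and gives kernels with optimal rates. We have not tracked how the constants depend on the dimension, and we do not claim that the bias bound is sharp for every kernel. Data distributions outside Assumption 1 are left for future work.

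## Supplementary material

### 6.1. Three lemmas

Fix $x\in\mathcal M$ and put $q_i=q(x,X_i)$. We identify a weight vector with the corresponding measure on the sample, and write $\delta_x$ for the unit mass at $x$. For signed measures define

$$\langle\nu,\nu'\rangle_n=\iint(1-q)^n\,d\nu\,d\nu',\qquad e_n=\|\delta_x-\theta\|_n .$$

These forms are positive semidefinite, and $J(\theta)=\sum_na_ne_n^2$.

Let $\pi(y)$ be the projection of $y-x$ on the tangent space at $x$, with orthonormal coordinates $\pi_l(y)$. The manifold is locally a graph over its tangent space. By compactness, the following hold uniformly in $x$, for some $r_0\in(0,1]$.

- **(G1)** $\mu\{y:q(x,y)\le t\}\asymp t^{d/2}$ for $0<t\le1$. Integrating over level sets, every nonincreasing $F\ge0$ satisfies $\mathbb EF(q(x,X))\asymp[F]$, where $[F]=\int_0^1F(q)\,d(q^{d/2})$.
- **(G2)** $|y-x-\pi(y)|\lesssim|y-x|^2$ for $y\in\mathcal M$.
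- **(G3)** For $r\le r_0$ and $s\in\{\pm1\}^d$, the region $\{y:|y-x|\le r,\ s_l\pi_l(y)\ge r/(4\sqrt d)\text{ for all }l\}$ has mass at least $cr^d$.

Given $m\in[1,N]$, put $\tau=\tau_m$ and $I=\{i:q_i\le\tau\}$, so that $\mathbb E|I|\asymp m$. Call $n$ *coarse* if $n\tau\le1$ and *fine* otherwise, and set

$$G(q)=\sum_{n\text{ fine}}a_n(1-q)^n,\qquad H=G(0),\qquad D=\sum_{n\text{ coarse}}a_n(n\tau)^2 .$$

We abbreviate $G_{ij}=G(q(X_i,X_j))$.

**Lemma 1.** *For fixed $\epsilon\in(0,1/2]$, restricting the integral $[G]$ or $[G^2]$ to $[0,\epsilon\tau]$ loses at most a factor depending on $\epsilon$ and $d$. Moreover,*

$$\Gamma(\tau)\asymp H+D,\qquad B(m)\asymp\frac{N[G^2]+mD^2}{\Gamma(\tau)^2},\qquad N[G]\lesssim\big(mN[G^2]\big)^{1/2}. \tag{7}$$

*Proof.* Both $G$ and $G^2$ are nonnegative combinations of functions $(1-q)^n$ with $n>1/\tau$. Such a function has integral at most $Cn^{-d/2}$, and it is at least $1/2$ on $[0,\epsilon/n]\subset[0,\epsilon\tau]$. This proves the first claim. The last relation in (7) follows by Cauchy–Schwarz on $[0,\tau]$, because $N\tau^{d/2}=m$.

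The first relation follows from

$$(1-e^{-1})\min(1,n\tau)\le1-(1-\tau)^n\le\min(1,n\tau). \tag{8}$$

For the second, the coefficient of $a_n$ in $\Gamma(\tau)-\Gamma(q)$ is

$$\big(1-(1-\tau)^n\big)^2-\big(1-(1-q)^n\big)^2=\big((1-q)^n-(1-\tau)^n\big)\big(2-(1-q)^n-(1-\tau)^n\big).$$

Hence $\Gamma(\tau)-\Gamma(q)\le2G(q)+D$ for $q\le\tau$.

Now let $q\le\tau/2$. For coarse $n$, the left side is at least $((1-e^{-1})^2-1/4)(n\tau)^2$, a positive multiple of $(n\tau)^2$. For fine $n$, the inequality $1-\tau\le(1-q)(1-\tau/2)$ shows that the right side is at least $(1-e^{-1/2})(1-e^{-1})(1-q)^n$. Hence $\Gamma(\tau)-\Gamma(q)\gtrsim G(q)+D$. Insert both estimates into

$$B(m)=\frac N{\Gamma(\tau)^2}\int_0^\tau\big(\Gamma(\tau)-\Gamma(q)\big)^2\,d(q^{d/2})$$

and use the first claim. □

Call a probability vector $u$ *$r$-balanced* if it is supported within distance $r$ of $x$ and $\sum_ju_j\pi(X_j)=0$.

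**Lemma 2.** *(a) Let $N\ge2^d$ and $r\le r_0$. With probability at least $(1-e^{-cNr^d})^{2^d}$, every tangent vector $v$ with $|v|\le r/(4\sqrt d)$ equals $\sum_ju_j\pi(X_j)$ for some probability vector $u$ supported within distance $r$ of $x$, with $\max_ju_j\lesssim1/(Nr^d)$.*

*(b) There is a constant $C_1$ such that every $r$-balanced $u$ satisfies $\|\delta_x-u\|_n\le\min(2,C_1nr^2)$ for all $n\ge0$.*

*Proof.* (a) Assign disjoint blocks of $\lfloor N/2^d\rfloor$ sample points to the regions in (G3). By Chernoff's bound and independence, with the stated probability each region contains at least $\ell$ points, for an integer $\ell\ge\max(1,cNr^d)$.

Form $\ell$ disjoint groups, each with one point from every region. For any unit tangent vector $z$, each group has a point $y$ with $\langle z,\pi(y)\rangle\ge r/(4\sqrt d)$, namely the point whose signs match those of $z$. The convex hull of the projected group therefore contains $v$. Averaging the $\ell$ convex representations of $v$ gives $u_j\le1/\ell$.

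(b) The bound $2$ is the triangle inequality. On the support of $\delta_x-u$ we have $q\le r^2$, so $|(1-q)^n-1+nq|\le n^2r^4/2$. This measure has total mass zero and total variation at most two. Since $q(y,y')=(1-\langle y,y'\rangle)/2$,

$$\|\delta_x-u\|_n^2\le\frac n2\Big|x-\sum_ju_jX_j\Big|^2+2n^2r^4 .$$

By (G2), the first term is at most $Cnr^4$. □

Write $\xi=|x-\sum_iw_iX_i|$, and let $b=\sum_iw_i\eta(X_i)-\eta(x)$ be the conditional bias. Almost surely $K(x,X_i)>0$, so $\theta\ne0$ and $w$ is defined.

**Lemma 3.** *The solution of (1) has the following properties.*

*(a) If $1\le n\le1/\tau$ and $\theta(I):=\sum_{i\in I}\theta_i\le1/2$, then $e_n\ge c_1n\tau$, where $c_1=1/(4\sqrt p)$.*

*(b) $\xi^2\le4e_1^2\le2^{n+1}e_n^2$ for all $n\ge1$. Also $\sum_iw_i|X_i-x|^2\le2\xi$ and $|b|\lesssim A\xi^{\alpha/2}$.*

*(c) $\sum_i\theta_i\lesssim1$. If some sample point is within distance $1$ of $x$, then $\sum_i\theta_i\ge\kappa$.*

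*Proof.* (a) Let $\psi(y)=(1,y)/\sqrt2$, so that $\psi^{\otimes n}$ is a feature map for $(1-q)^n$. Write $q=q(x,y)$. We claim that $nq(1-q)^{n-1}=\langle T,\psi(y)^{\otimes n}\rangle$ for a tensor $T$ with $\|T\|\le\sqrt p$.

For $n=1$, take $T=\psi(-x)$. For $n\ge2$, let $z_1,\dots,z_{p-1}$ be an orthonormal basis of $\{0\}\times x^\perp$. Then $\sum_l\langle z_l,\psi(y)\rangle^2=2q(1-q)$, so we may take

$$T=\frac n2\sum_l\operatorname{Sym}\big(z_l\otimes z_l\otimes\psi(x)^{\otimes(n-2)}\big),$$

where Sym averages over permutations of the factors. The summands are orthogonal with squared norm $1/\binom n2$, which proves the claim.

Testing $\delta_x-\theta$ against $T$ and against $\psi(x)^{\otimes n}$ gives

$$\sum_i\theta_i\,nq_i(1-q_i)^{n-1}\le\sqrt p\,e_n,\qquad\sum_i\theta_i(1-q_i)^n\ge1-e_n .$$

Split the second sum over $I$ and its complement, where $q_i>\tau$. This yields $1-e_n\le1/2+\sqrt p\,e_n/(n\tau)$, and (a) follows from $n\tau\le1$.

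(b) Let $s=\sum_i\theta_i$. Then $2e_1^2=(1-s)^2+|x-\sum_i\theta_iX_i|^2$, and

$$\xi\le\Big|x-\sum_i\theta_iX_i\Big|+|s-1|\le2e_1 .$$

The binomial expansion in $\langle y,y'\rangle$ shows that $(1-q)^n-2^{1-n}(1-q)$ is a positive semidefinite kernel. Thus $e_1^2\le2^{n-1}e_n^2$.

On the sphere, $\sum_iw_i|X_i-x|^2=2\langle x,x-\sum_iw_iX_i\rangle\le2\xi$. Assumption 3 and Jensen's inequality give $|b|\le A\xi+A(2\xi)^{\alpha/2}$. This suffices because $\xi\le2$.

(c) The vector $P=\sum_i\theta_i\phi(X_i)$ is the projection of a unit vector on a cone, so $\|P\|^2=1-J(\theta)\le1$. The kernel is nonnegative, and it is at least $\kappa$ between points in the same orthant of $\mathbb R^p$. Hence $\|P\|^2\ge\kappa2^{-p}s^2$.

For $i\in S$, comparison with the single weight $K(x,X_i)$ on $X_i$ gives $J(\theta)\le1-K(x,X_i)^2$. Therefore $s\ge\|P\|\ge K(x,X_i)$. Apply this to the nearest neighbor. □

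### 6.2. Proof of Theorem 1

*Proof.* We always have $1/k\le|w|^2\le1$ and $|b|\lesssim A$. By adjusting constants, we may therefore assume $N>2^d$. Take $m=k_*$ in Section 6.1. Since $mB(m)\le1$, Lemma 1 gives

$$H\lesssim\Gamma_*,\qquad D\lesssim\frac{\Gamma_*}m,\qquad N[G^2]\lesssim\frac{\Gamma_*^2}m,\qquad N[G]\lesssim\Gamma_* . \tag{9}$$

**Upper bound in (4).** For $t\in[1,k]$, put $r_t=\epsilon_0\sqrt{\tau_t}$. Choose the constant $\epsilon_0\le r_0$ so that the expected number of sample points within distance $r_t$ of $x$ is at most $t/4$. Let $E_t$ be the event that this number is at most $t$ and that the conclusion of Lemma 2(a) holds at radius $r_t$. Chernoff's bound gives $\mathbb P(E_t^c)\le Ce^{-ct}$. On $E_t$ there is an $r_t$-balanced vector supported in $S$, with entries at most $C/t$.

Let $u$ be this vector for $t=m$, and put $J_0=\sum_{n\text{ coarse}}a_ne_n^2$. Since $G\ge0$,

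$$J(\theta)\ge J_0+H-2\sum_i\theta_iG(q_i)+H|\theta|^2 .$$

On $E_m$, Lemma 2(b) applied to the coarse terms gives

$$J(u)\le CD+H+\frac C{m^2}\sum_{i,j\in I}G_{ij}.$$

We combine these using $J(\theta)\le J(u)$ and $2\theta_iG(q_i)\le H\theta_i^2/2+2G(q_i)^2/H$, with $0/0=0$. On $E_m$,

$$J_0+\frac H2|\theta|^2\le CD+\frac C{m^2}\sum_{i,j\in I}G_{ij}+\frac2H\sum_iG(q_i)^2. \tag{10}$$

By (G1), $\mathbb E\sum_{i,j\in I}G_{ij}\lesssim m(H+N[G])\lesssim m\Gamma_*$. The last term of (10) has expectation at most $CN[G^2]/H$. There are two cases.

- If $H\ge D$, then $H\asymp\Gamma_*$, and (9) gives $N[G^2]/H\lesssim\Gamma_*/m$.
- If $H<D$, then $D\asymp\Gamma_*$, and (9) forces $m\lesssim1$. Then $N[G^2]/H\le N[G]\lesssim\Gamma_*/m$.

In both cases,

$$\mathbb E\big[(J_0+H|\theta|^2)\,\mathbb I(E_m)\big]\lesssim\Gamma_*/m. \tag{11}$$

On $E_m$, Lemma 3(c) gives $|w|\le|\theta|/\kappa$. In the first case it follows that $\mathbb E|w|^2\lesssim1/m+e^{-cm}\lesssim1/m$. In the second case, $\mathbb E|w|^2\le1\lesssim1/m$.

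**Lower bound in (4).** We test the optimality of $\theta$ against a balanced vector that places half of its mass on one sample point. Put $r=\epsilon\sqrt\tau$, where the constant $\epsilon\le r_0$ satisfies $C_1\epsilon^2\le c_1/2$. For any $r$-balanced $u$ supported in $S$, optimality gives

$$\sum_na_nQ_n\le0,\qquad Q_n=\langle\delta_x-\theta,\,u-\theta\rangle_n . \tag{12}$$

We have $Q_0=e_0^2\ge0$. For coarse $n\ge1$, Lemma 2(b) gives

$$Q_n=e_n^2-\langle\delta_x-\theta,\delta_x-u\rangle_n\ge e_n\big(e_n-c_1n\tau/2\big).$$

The right side is always at least $-(c_1n\tau)^2/16$. When $\theta(I)\le1/2$, it is at least $(c_1n\tau)^2/2$ by Lemma 3(a). In every case,

$$Q_n\ge(c_1n\tau)^2\big(1/2-2\theta(I)\big).$$

For fine $n$, we expand $Q_n$ and discard $\langle\theta,\theta\rangle_n\ge0$. Then (12) becomes

$$\frac{c_1^2}2D+\sum_lu_lG(q_l)\le\sum_j\theta_j\Big(G(q_j)+\sum_lu_lG_{jl}+2c_1^2D\,\mathbb I(j\in I)\Big). \tag{13}$$

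Define

$$g_i=\big(G(q_i)+D\big)\,\mathbb I\big(|X_i-x|\le r/(4\sqrt d)\big),$$

and, for $j\ne i$,

$$W_{ij}=G(q_j)+G_{ij}+D\,\mathbb I(j\in I)+\frac1m\sum_{l\in I\setminus\{i\}}G_{jl}.$$

We claim that

$$\mathbb E\Big[\sum_{j\ne i}W_{ij}^2\,\Big|\,X_i\Big]\lesssim\Gamma_*^2/m. \tag{14}$$

The first three terms of $W_{ij}$ contribute at most $C(N[G^2]+mD^2)$. For the fourth, separate the summand $l=j$ and expand the square of the rest. With all indices different from $i$, (G1) gives

$$\mathbb E\sum_jH^2\,\mathbb I(j\in I)\lesssim mH^2,\qquad\mathbb E\sum_{j\ne l}\mathbb I(l\in I)\,G_{jl}^2\lesssim mN[G^2],$$

$$\mathbb E\sum_{j,l,l'\text{ distinct}}\mathbb I(l\in I)\,G_{jl}G_{jl'}\lesssim m(N[G])^2 .$$

In the last sum we integrated over $X_{l'}$, then $X_j$, then $X_l$. Dividing these three bounds by $m^2$ and using (9) proves (14).

Apply Lemma 2(a) at radius $r$ to the $N-1$ points other than $X_i$. Since $Nr^d=\epsilon^dm\ge\epsilon^d$, its conclusion holds with probability at least a constant $c_2>0$. Let $F_i$ be the event that this conclusion holds and that

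$$|I|\le C_2m,\qquad\sum_{j\ne i}W_{ij}^2\le C_2\Gamma_*^2/m .$$

By Markov's inequality, a large constant $C_2\ge1$ ensures $\mathbb P(F_i\,|\,X_i)\ge c_2/2$.

If $k\le C_2m$, the lower bound follows from $|w|^2\ge1/k$. So assume $k>C_2m$. Then $I\subset S$ on $F_i$. Also $m<k$, so $mB(m)=1$ by continuity. Lemma 1, (G1) and (9) now give

$$\mathbb E|g|^2\asymp N[G^2]+mD^2\asymp\frac{\Gamma_*^2}m,\qquad\mathbb E\Big(\sum_ig_i\Big)^2\le\mathbb E|g|^2+\Big(\mathbb E\sum_ig_i\Big)^2\lesssim\Gamma_*^2 . \tag{15}$$

Suppose that $F_i$ holds and $g_i>0$. Lemma 2(a) represents $-\pi(X_i)$ by a probability vector $u'$ on $I\setminus\{i\}$, with entries at most $C/m$. The vector $u=(\delta_{X_i}+u')/2$ is $r$-balanced, so (13) applies. Its left side is at least $cg_i$. On its right side, the term $j=i$ is at most $C\Gamma_*\theta_i$, and each other term is at most $C\theta_jW_{ij}$. By Cauchy–Schwarz,

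$$g_i\,\mathbb I(F_i)\lesssim\Gamma_*\big(\theta_i+|\theta|/\sqrt m\big).$$

Multiply by $g_i$, sum over $i$ and take expectations. Since $g_i$ depends only on $X_i$, (15) and Cauchy–Schwarz yield

$$\frac{\Gamma_*^2}m\lesssim\mathbb E\sum_ig_i^2\,\mathbb I(F_i)\lesssim\Gamma_*\,\mathbb E\Big[|\theta|\Big(|g|+\frac1{\sqrt m}\sum_ig_i\Big)\Big]\lesssim\frac{\Gamma_*^2}{\sqrt m}\big(\mathbb E|\theta|^2\big)^{1/2}.$$

Thus $\mathbb E|\theta|^2\gtrsim1/m$. Lemma 3(c) gives $|\theta|\lesssim|w|$, which completes (4).

**Bias.** Let $R$ be the distance from $x$ to its $k$-th neighbor. By (G1) and Chernoff's bound, $\mathbb P(R>t(k/N)^{1/d})\le e^{-ct^d}$ for $t\ge C$. Since $|b|\lesssim AR^{\bar\alpha}$,

$$\big(\mathbb Eb^4\big)^{1/2}\lesssim A^2(k/N)^{2\bar\alpha/d}. \tag{16}$$

This gives the alternative form of the bracket.

For the stated form, let $\Omega$ be the union of the events $E_{2^lm}$ over integers $l\ge0$ with $2^lm\le k$. Then $\mathbb P(\Omega^c)\le Ce^{-ck}$. By Cauchy–Schwarz and (16), after decreasing $c$,

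$$\mathbb E[b^2\,\mathbb I(\Omega^c)]\lesssim A^2e^{-ck}N^{-2\bar\alpha/d}.$$

On $E_t$, compare $\theta$ with the $r_t$-balanced vector. Lemma 2(b) and (8) give $J_0\le J(\theta)\lesssim\Gamma(\tau_t)$. Concavity of $q\mapsto1-(1-q)^n$ gives $\Gamma(\tau_{2^lm})\le2^{4l/d}\Gamma_*$. Decompose $\Omega$ according to the first $l$ whose event occurs, and use (11) for $l=0$:

$$\mathbb E[J_0\,\mathbb I(\Omega)]\lesssim\frac{\Gamma_*}m+\Gamma_*\sum_{l\ge1}2^{4l/d}e^{-c2^{l-1}m}\lesssim\frac{\Gamma_*}m .$$

The index $n=1$ is coarse, so $a_1e_1^2\le J_0$. Lemma 3(b) and Jensen's inequality give

$$\mathbb E[b^2\,\mathbb I(\Omega)]\lesssim A^2\big(\Gamma_*/(a_1m)\big)^{\alpha/2}.$$

Finally, the weights depend only on the inputs, so

$$\mathbb E\big[(\hat\eta(x)-\eta(x))^2\big]=\mathbb Eb^2+\mathbb E\sum_iw_i^2\operatorname{var}(Y_i|X_i).$$

Combining the bias bounds with (4) proves (5). □

### 6.3. Proof of Corollary 1.1

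*Proof.* Comparison with the nearest neighbor shows that $J(\theta)\to0$ in probability, because $K$ is continuous. Some $a_n$ with $n\ge1$ is positive, so Lemma 3(b) and bounded convergence show that the integrated squared bias tends to zero. By (4), $\mathcal E_N\to0$ if and only if $k_*\to\infty$. Since $B$ is increasing, this holds if and only if $k_N\to\infty$ and $B(m)\to0$ for each fixed $m$.

If $\Gamma$ is slowly varying, then $B(m)\to0$ by dominated convergence. Conversely, $B(1)\ge t(1-\Gamma(\tau_t)/\Gamma(\tau_1))^2$ for $0<t<1$. So $B(1)\to0$ gives $\Gamma(sq)/\Gamma(q)\to1$ along $q=N^{-2/d}$, for every $s\in(0,1)$. Consecutive terms of this sequence have ratio tending to one, so monotonicity extends the limit to all $q\downarrow0$.

It remains to compare $\Gamma$ with $\gamma=1-f(1-q)$. Regard both as functions of $z=-\log(1-q)$, which does not affect slow variation. Then

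$$\Gamma(z)=2\gamma(z)-\gamma(2z),\qquad\gamma(z)=\sum_{l\ge0}2^{-l-1}\Gamma(2^lz),$$

where the second identity follows by iterating the first. If $\gamma$ is slowly varying, the first identity gives $\Gamma/\gamma\to1$.

If $\Gamma$ is slowly varying, choose $z_0$ with $\Gamma(2z)\le\sqrt2\,\Gamma(z)$ for $z\le z_0$. Since $\Gamma$ is increasing and at most one, $\Gamma(2^lz)/\Gamma(z)\le2^{l/2}/\Gamma(z_0)$ for all $l$. Dominated convergence in the second identity gives $\gamma/\Gamma\to1$. □

### 6.4. Proof of Corollary 1.2

*Proof.* For $l\ge0$, put

$$\epsilon_l=1-\Gamma\big(2^{-2(l+1)/d}\big)\big/\Gamma\big(2^{-2l/d}\big)\in(0,1).$$

Since $\Gamma(q)\to0$ as $q\downarrow0$, we have $\prod_l(1-\epsilon_l)=0$, and hence $\sum_l\epsilon_l=\infty$.

Let $j(l)>l$ be the integer with $2\le2^{j(l)-l}\epsilon_l<4$. For $N=2^{j(l)}$ and $m=2^{j(l)-l}$, restricting the integral in (3) to $[0,m/2]$ gives $mB(m)\ge m^2\epsilon_l^2/2>1$. Thus $k_*<2^{j(l)-l}$ at this sample size.

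Fix a value $j$ taken by $j(\cdot)$, and let $l'$ be the largest $l$ with $j(l)=j$. Then

$$\sum_{l:\,j(l)=j}\epsilon_l\le4\sum_{l\le l'}2^{l-j}\le8\cdot2^{l'-j}\le\frac8{k_*(2^j)},$$

where $k_*(2^j)$ is the value of $k_*$ at $N=2^j$. Summing over $j$ and using the lower bound in (5) proves the divergence.

For the logarithmic kernel, put $L=\log(2/\tau)$. Summation gives $H\asymp1/L$ and $D\asymp1/L^2$. For $q\le\tau$,

$$G(q)\lesssim L^{-2}\sum_{n>1/\tau}\frac{e^{-nq}}n\lesssim L^{-2}\big(1+\log(\tau/q)\big).$$

By Lemma 1, $N[G^2]\lesssim m/L^4$ and $mB(m)\asymp(m/L)^2$. Since $L=\log2+(2/d)\log(N/m)$, we obtain $k_*\asymp\min(k,\log N)$. For $k\ge\log N$ we have $\Gamma_*/k_*\asymp(\log N)^{-2}$. When $\alpha\ge1$, both sides of (5) are therefore of order $1/\log N$. □

### 6.5. Proof of Corollary 1.3

*Proof.* Here $f(1/2)\ge1/4$ and $a_1\ge1/2$, so the constants of Theorem 1 do not depend on $N$. For every $m\ge1$, the exponent $n$ is fine. Hence $H\asymp\lambda$, $D\asymp\tau^2$ and $N[G^2]\lesssim\lambda^2Nn^{-d/2}\le\lambda^2/N$.

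Put $m_0=N^{2\alpha/(2\alpha+d)}$, so that $m\tau^2/\lambda=(m/m_0)^{1+4/d}$. Lemma 1 gives

$$\min\big\{m,(m/m_0)^{1+4/d}\big\}^2\lesssim mB(m)\lesssim m/N+(m/m_0)^{2+8/d}.$$

Therefore $k_*\asymp\min(k,m_0)$. For $k\ge m_0$ we get $\Gamma_*\lesssim\lambda$ and $e^{-ck}\lesssim1/m_0$. Since $(\lambda/m_0)^{\alpha/2}=1/m_0$, substitution in (5) proves (6). □

### 6.6. Proof of Corollary 1.4

*Proof.* The excess error of a plug-in rule is at most $2\,\mathbb E|\hat\eta(X)-\eta(X)|\le2\sqrt{\mathcal E_N}$ [15, Theorem 2.2]. Our upper bounds do not use $\sigma_0>0$, so this proves sufficiency and the rate.

Suppose that one of the two conditions fails. By Section 6.3, $k_*$ is bounded along a subsequence. Along it, (4) gives $\mathbb E|w|^2\ge2v$ for some $v>0$, and so $\mathbb P(|w|^2\ge v)\ge v$.

Take $\eta\equiv1/2-h$ with $0<h\le1/4$, and put $Z=\hat\eta(X)-\eta(X)$. Given the inputs, $Z$ is centered, with second moment at least $3|w|^2/16$ and fourth moment at most $3|w|^4$. Hölder's inequality shows that the conditional mean of $\max(Z,0)$ is at least an absolute constant times $|w|$. By the Paley–Zygmund inequality, $Z>c_3|w|$ with conditional probability at least $c_3$, for an absolute constant $c_3>0$.

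Choose $h<c_3\sqrt v$. Along the subsequence, the rule then predicts $1$ with probability at least $c_3v$, so its excess error is at least $2hc_3v$. □

### 6.7. Remaining entries of Table 1

For the cosine and Gaussian kernels, $\Gamma(q)$ is asymptotic to a positive multiple of $q^2$ as $q\downarrow0$. For the Laplace kernel, it is asymptotic to a positive multiple of $q^{1/2}$. In each case $B(1)$ has a positive limit, so $k_*\asymp1$.

Let $f(t)=(1+t^n)/2$. If $n^{d/2}\le N$, then $n$ is coarse at $m=1$. Lemma 1 gives $B(1)\asymp1$, so $k_*\asymp1$. If $n^{d/2}>N$, then $n$ is fine for all $m\ge1$, and Lemma 1 gives $B(m)\asymp Nn^{-d/2}$. Hence $k_*\asymp\min(k,n^{d/2}/N)$.
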